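\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\no}{{\sim}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\card}{\mathrm{card}}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{lemma}[property]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[property]{Definition}

\title{Bayesian extension of a Boolean algebra by an infinite product;
application to measurable spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
$a\times a^{\N}\simeq a^{\N}$ \ --- \ \emph{A sequence has room for one more term.}
\end{center}

\begin{abstract}
A theorem of Dambreville embeds any nondegenerate Boolean algebra in a Boolean
algebra closed under a conditional operator $[x]y$, which is an endomorphism in
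$y$. Every finitely additive probability, with values in any ordered field,
extends to the larger algebra so that $P(x\cap y)=P([x]y)P(x)$. This paper gives
a short proof of that theorem, including its cardinality statement. The extension
is an infinite product, the operator is a shift of coordinates, and the extended
probability is a product probability. In the last part, the same proof is applied
to nonempty measurable spaces and countably additive real probabilities, a case
that Dambreville left open.
\end{abstract}

\section{Introduction}

Lewis~\cite{lewis} showed that, outside trivial cases, no event can have the
conditional probability $P(y|x)$ as its probability for every distribution $P$.
Dambreville~\cite{damb} showed that such events exist in a larger algebra, where
they may be nested without restriction and where each distribution has a suitable
extension. Our purpose is to give a simpler proof of this result, which is
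Theorem~3 of~\cite{damb} and contains Theorem~1 of that paper.

\begin{theorem}[Bayesian extension, Dambreville]\label{th:main}
Let $B$ be a Boolean algebra with at least two elements. There are a Boolean
algebra $(E,\cap,\cup,\no,\emptyset,\Omega)$ of cardinality
$\max\{\card(B),\aleph_0\}$, an injective Boolean morphism $\mu:B\to E$, and an
operator $(x,y)\mapsto[x]y$ on $E$ such that, for all $x,y\in E$:
\begin{description}
\item[Bool:] $z\mapsto[x]z$ is a Boolean endomorphism of $E$,
\item[Def:] if $\emptyset\ne x\subset y$, then $[x]y=\Omega$,
\item[Inf:] $x\cap[x]y=x\cap y$,
\item[Ind:] $[x][x]y=[\no x][x]y=[x]y$.
\end{description}
Moreover, for every ordered field $\R$ and every finitely additive $\R$-valued
probability $P$ on $B$, there is a finitely additive $\R$-valued probability
$\Pb$ on $E$ with $\Pb\circ\mu=P$ and
\begin{equation}\label{eq:bayes}
\Pb(x\cap y)=\Pb([x]y)\,\Pb(x)\quad\text{for all }x,y\in E.
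\end{equation}
\end{theorem}

An algebra satisfying the four axioms is called \emph{Bayesian}. Two details
differ from the wording of~\cite{damb}, and both are forced. First, {\bf Bool}
is printed there with the word ``automorphism''. This has to be read as
``endomorphism'', which is what Property~41 of~\cite{damb} establishes. Indeed,
{\bf Def} gives $[x]x=\Omega=[x]\Omega$ for $x\ne\emptyset$, so $z\mapsto[x]z$ is
never injective when $x\notin\{\emptyset,\Omega\}$. Second, the one-element
algebra is excluded, since it has no morphism into an infinite algebra.

The proof in~\cite{damb}, the only earlier one known to us, builds partial
operators on a chain of finite algebras. Each antecedent is revisited infinitely
often, and each visit must be shown to agree with the previous ones. Two direct
limits follow, and null events are handled by passing to a field of Hahn series.
In the present proof, $[x]$ is defined once, on the whole algebra, by a single
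formula. No compatibility between stages has to be checked, and the field is
never enlarged.

Several ingredients come from earlier work. The idea of representing
conditionals by infinitely many independent draws is due to van
Fraassen~\cite{vf}; see also Goodman and Nguyen~\cite{gn}. Bacon~\cite{bacon}
iterates that idea through the countable ordinals and interprets a conditional
at the level where its antecedent first appears. We use levels in the same way.
Bradley~\cite{bradley} attaches to each antecedent a coordinate ranging over
that antecedent; we attach a sequence of them. The absorption of a factor by its
infinite power is the Hilbert hotel argument, and free products are the classical
means, going back to Gr\"atzer, of embedding a Boolean algebra in a homogeneous
one (see~\cite[\S11]{kopp}). Finally, the exchange of $x$ with $\no x$ is already
present in~\cite{damb}, as the transposition of pairs. The contribution here is
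to obtain this exchange from a shift which loses no coordinate. That gives
{\bf Ind} and~\eqref{eq:bayes} together, for all probabilities at once. No result
of these works is used in the proof.

\paragraph{Lewis' triviality.}
Suppose that $x\cap y$ and $x\cap\no y$ have positive probability, and that
\eqref{eq:bayes} holds for $\Pb(\cdot|y)$ and $\Pb(\cdot|\no y)$ as well as for
$\Pb$. Then $\Pb([x]y)=\Pb(y)\cdot1+\Pb(\no y)\cdot0$, so $x$ and $y$ are
independent. Theorem~\ref{th:main} escapes this argument because it asserts
\eqref{eq:bayes} for the extensions $\Pb$ only, and not for the distributions
obtained by conditioning them.

\medskip
Section~\ref{sec:proof} proves Theorem~\ref{th:main}.
Section~\ref{sec:meas} carries the proof over to measurable spaces, and
Section~\ref{sec:concl} gives closing remarks.

\section{Proof of the main theorem}\label{sec:proof}

Section~\ref{sec:prod} recalls products and proves the one lemma that is needed.
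The algebra, its operator and its probabilities are constructed in
Section~\ref{sec:alg}. The proof is assembled in Section~\ref{sec:end}.

\paragraph{Conventions.}
The axiom of choice is assumed. Given an ordered field $\R$, a \emph{probability}
on a Boolean algebra is a map to $\R$ which is nonnegative, is additive on
disjoint pairs, and sends the top element to $1$.

\subsection{Product spaces}\label{sec:prod}

\subsubsection{Basic notions}

\begin{definition}[space]
A \emph{space} is a nonempty set $X$ with a Boolean algebra $\Ev(X)$ of subsets,
called \emph{events}. A probability on $X$ is a probability on $\Ev(X)$. An
\emph{isomorphism} is a bijection under which images and preimages of events are
events. A nonempty event $a$ is itself a space, whose events are the events of
$X$ contained in $a$.
\end{definition}

\begin{definition}[product]
A \emph{box} in a product of spaces $\prod_iX_i$ is a set $\prod_iy_i$, with
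$y_i\in\Ev(X_i)$ for all $i$ and $y_i=X_i$ for all but finitely many $i$. The
events of the product form the algebra generated by the boxes.
\end{definition}

The following facts are standard. A proof valid over any ordered field is
included in Appendix~\ref{app}.

\begin{property}[product probability]\label{pr:prod}
Given probabilities $P_i$ on spaces $X_i$, there is a unique probability
$\bigotimes_iP_i$ on $\prod_iX_i$ which gives each box $\prod_iy_i$ the value
$\prod_iP_i(y_i)$. Reindexing or regrouping the factors is an isomorphism and
preserves product probabilities. If $a$ is a nonempty event of $X$, then the event
$a\times Z$ of $X\times Z$ is, as a space, the product of the spaces $a$ and $Z$.
\end{property}

\begin{definition}[conditioning]
Let $P$ be a probability on $X$ and let $a$ be a nonempty event. The probability
$P^a$ on the space $a$ is $P(\cdot)/P(a)$ if $P(a)>0$, and is the Dirac mass at
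a chosen point of $a$ if $P(a)=0$. In both cases,
\begin{equation}\label{eq:cond}
P(u)=P(a)\,P^a(u)\quad\text{for all events }u\subset a.
\end{equation}
\end{definition}

\subsubsection{Absorption of an event}

\begin{lemma}[Main lemma]\label{lem:main}
Let $X$ and $W$ be spaces, let $a$ be a nonempty event of $X$, and let
$Z=a^{\N}\times W$. The map
\[
h_a:a\times Z\to Z,\qquad
\bigl(\omega,(\omega_0,\omega_1,\dots),w\bigr)\mapsto
\bigl((\omega,\omega_0,\omega_1,\dots),w\bigr)
\]
is an isomorphism. If $P$ and $Q'$ are probabilities on $X$ and $W$, and
$Q=(P^a)^{\otimes\N}\otimes Q'$, then
\[
(P\otimes Q)\bigl(h_a^{-1}(z)\bigr)=P(a)\,Q(z)\quad\text{for all }z\in\Ev(Z).
\]
\end{lemma}

\begin{proof}
Both $a\times Z$ and $Z$ are products of $W$ with countably many copies of $a$,
and $h_a$ only renumbers these copies. Hence $h_a$ is an isomorphism which
carries $P^a\otimes Q$ to $Q$. It remains to note that
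$P\otimes Q=P(a)\cdot(P^a\otimes Q)$ on the events contained in $a\times Z$.
This holds on boxes by~\eqref{eq:cond}, and therefore on all these events.
\end{proof}

\subsection{Bayesian algebra}\label{sec:alg}

\subsubsection{Construction of the algebra}\label{sec:constr}

\paragraph{Initial construction.}
By Stone's theorem~\cite{stone}, every Boolean algebra is isomorphic to an
algebra of subsets of a set. We therefore take $B=\Ev(X_0)$ for a space $X_0$.

\paragraph{Inductive construction.}
Given $X_n$, provide each of its nonempty events with a sequence:
\begin{equation}\label{eq:Y}
Y_n=\prod_{a\in\Ev(X_n)\setminus\{\emptyset\}}a^{\N},
\qquad X_{n+1}=X_n\times Y_n.
\end{equation}
Then set
\[
\Omega=X_0\times Y_0\times Y_1\times\cdots,\qquad E=\Ev(\Omega),\qquad
Z_n=Y_n\times Y_{n+1}\times\cdots.
\]
For every $n$ we have $\Omega=X_n\times Z_n$. The subalgebras
$E_n=\{a\times Z_n: a\in\Ev(X_n)\}$ increase with $n$, and every box belongs to
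one of them, so their union is $E$. Since $Z_0$ is nonempty,
$\mu(a)=a\times Z_0$ defines an injective Boolean morphism $\mu:B\to E$.

\subsubsection{Conditional operator}\label{sec:op}

Let $x\in E\setminus\{\emptyset,\Omega\}$, and let $n$ be least with $x\in E_n$.
The complement $\no x$ gives the same $n$. Write
\begin{equation}\label{eq:level}
x=a\times Z_n,\qquad \no x=a'\times Z_n,\qquad\text{where }a'=X_n\setminus a.
\end{equation}
Both $a$ and $a'$ are nonempty, so $a^{\N}$ and $(a')^{\N}$ are factors of $Y_n$,
and hence of $Z_n$. Applied to these two factors in turn, Lemma~\ref{lem:main}
gives isomorphisms
\[
h_a:x\to Z_n,\qquad h_{a'}:\no x\to Z_n.
\]
Let $\pi_x:\Omega\to Z_n$ be equal to $h_a$ on $x$ and to $h_{a'}$ on $\no x$.
This definition is symmetric, so $\pi_{\no x}=\pi_x$.

\begin{definition}[conditional]\label{def:op}
For $y\in E$, set $[\emptyset]y=[\Omega]y=y$ and
\[
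[x]y=\pi_x^{-1}\bigl(\pi_x(x\cap y)\bigr)
\quad\text{for }x\in E\setminus\{\emptyset,\Omega\}.
\]
\end{definition}

\paragraph{The intuition behind.}
A point of $\Omega$ consists of a current outcome $\omega\in X_n$, a stack of
outcomes in $a$, a stack of outcomes in $a'$, and further coordinates. If
$\omega\in a$, then $[x]y$ holds exactly when $y$ does. Otherwise, $\omega$ is
pushed on the stack of $a'$, a new current outcome is popped from the stack of
$a$, and $y$ is tested at the resulting point. Conditioning on $\no x$ undoes this
move, which is the reason for {\bf Ind}.

\begin{property}[algebraic extension]\label{pr:alg}
The operator $[\;]$ maps $E\times E$ to $E$ and satisfies {\bf Bool}, {\bf Def},
{\bf Inf} and {\bf Ind}.
\end{property}

\begin{proof}
For $x\in\{\emptyset,\Omega\}$, both $[x]$ and $[\no x]$ are the identity and the
axioms are immediate. Otherwise, use the notation~\eqref{eq:level} and put
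$\pi=\pi_x=\pi_{\no x}$ and $z=\pi(x\cap y)=h_a(x\cap y)$. Then $z$ is an event
of $Z_n$, and
\begin{equation}\label{eq:split}
[x]y=\pi^{-1}(z)=h_a^{-1}(z)\cup h_{a'}^{-1}(z)\in E.
\end{equation}

{\bf Bool.} The map $y\mapsto[x]y$ is the composite of three Boolean morphisms
\[
E\longrightarrow\Ev(x)\longrightarrow\Ev(Z_n)\longrightarrow E,
\]
namely intersection with $x$, image under $h_a$, and preimage under $\pi$.

{\bf Def.} If $x\subset y$, then $z=h_a(x)=Z_n$, so $[x]y=\Omega$.

{\bf Inf.} We have $x\cap[x]y=h_a^{-1}(z)=x\cap y$.

{\bf Ind.} Since $\pi$ maps each of $x$ and $\no x$ onto $Z_n$, we have
\[
\pi\bigl(x\cap\pi^{-1}(z)\bigr)=\pi\bigl(\no x\cap\pi^{-1}(z)\bigr)=z.
\]
Taking preimages under $\pi$ gives $[x][x]y=[\no x][x]y=\pi^{-1}(z)=[x]y$.
\end{proof}

\subsubsection{Probability extension}\label{sec:prob}

Let $\R$ be an ordered field and $P$ an $\R$-valued probability on $B$. Put
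$P_0=P$. Following~\eqref{eq:Y}, define probabilities $Q_n$ on $Y_n$ and $P_{n+1}$
on $X_{n+1}$ by
\[
Q_n=\bigotimes_{a\in\Ev(X_n)\setminus\{\emptyset\}}(P_n^a)^{\otimes\N},
\qquad P_{n+1}=P_n\otimes Q_n.
\]
Finally, let $\Pb=P_0\otimes Q_0\otimes Q_1\otimes\cdots$, a probability on $E$.

\begin{property}[probability extension]\label{pr:prob}
The probability $\Pb$ satisfies $\Pb\circ\mu=P$ and~\eqref{eq:bayes}.
\end{property}

\begin{proof}
The first claim holds because $\mu(a)$ is a box. Equation~\eqref{eq:bayes} is
immediate for $x\in\{\emptyset,\Omega\}$. Otherwise, use the
notation~\eqref{eq:level} and put $z=h_a(x\cap y)$. We have $\Pb=P_n\otimes Q$,
where $Q=Q_n\otimes Q_{n+1}\otimes\cdots$ has both $(P_n^a)^{\otimes\N}$ and
$(P_n^{a'})^{\otimes\N}$ among its factors. Lemma~\ref{lem:main} gives
\[
\Pb\bigl(h_a^{-1}(z)\bigr)=P_n(a)\,Q(z),\qquad
\Pb\bigl(h_{a'}^{-1}(z)\bigr)=P_n(a')\,Q(z).
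\]
The union in~\eqref{eq:split} is disjoint, so adding these equalities yields
$\Pb([x]y)=Q(z)$. Since $h_a^{-1}(z)=x\cap y$ and $P_n(a)=\Pb(x)$, the first
equality is then~\eqref{eq:bayes}.
\end{proof}

\subsection{Main theorem}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We may assume that $B$ has more than two elements. Indeed, the two-element
algebra embeds in the four-element algebra, and its only probability is the
restriction of any probability on the latter.

The objects $E$, $\mu$ and $[\;]$ were constructed without reference to $\R$ or
$P$. By Properties~\ref{pr:alg} and~\ref{pr:prob}, only the cardinality remains
to be checked. Let $\kappa=\max\{\card(B),\aleph_0\}$. A product of at most
$\kappa$ spaces, each with at most $\kappa$ events, has at most $\kappa$ boxes
and thus at most $\kappa$ events. By induction, $\card(E_n)\le\kappa$ for all
$n$, so $\card(E)\le\kappa$. Conversely, $B$ embeds in $E$. Also $E$ is infinite,
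because $X_0$ has a nontrivial event and $X_0^{\N}$ is a factor of $Y_0$.
\end{proof}

\section{Application to measurable spaces}\label{sec:meas}

The conclusion of~\cite{damb} raises the question of a version for measurable
spaces, possibly under restrictions on the space. Any nonempty space will do: it
suffices to continue the construction through the countable ordinals, as
in~\cite{bacon}.

\begin{theorem}[measurable extension]\label{th:meas}
Let $(X_0,B)$ be a nonempty measurable space. There are a measurable space
$(\Omega,E)$, an injective Boolean morphism $\mu:B\to E$ and an operator $[\;]$ on
$E$ satisfying {\bf Bool}, {\bf Def}, {\bf Inf} and {\bf Ind}, such that $\mu$
and all the maps $y\mapsto[x]y$ preserve countable unions. For every countably
additive real probability $P$ on $B$, there is a countably additive real
probability $\Pb$ on $E$ satisfying $\Pb\circ\mu=P$ and~\eqref{eq:bayes}.
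\end{theorem}

\begin{proof}
In Sections~\ref{sec:prod} and~\ref{sec:alg}, let the events of a space form a
$\sigma$-algebra, give products the $\sigma$-algebra generated by the boxes, and
let probabilities be real and countably additive. Any family of probability
spaces has a product probability, by the theorem of \L omnicki and
Ulam~\cite[Corollary~6.18]{kall}. Two finite measures which agree on boxes are
equal, because the boxes form a generating $\pi$-system containing the whole
space. With these two facts, the remaining assertions of Property~\ref{pr:prod}
and Lemma~\ref{lem:main} keep their proofs.

For ordinals $\alpha\le\omega_1$, define recursively
\[
X_\alpha=X_0\times\prod_{\beta<\alpha}Y_\beta,\qquad
P_\alpha=P\otimes\bigotimes_{\beta<\alpha}Q_\beta,
\]
where $Y_\beta$ and $Q_\beta$ are obtained from $X_\beta$ and $P_\beta$ by the same
formulas as before. Put $\Omega=X_{\omega_1}$, $E=\Ev(\Omega)$ and
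$\Pb=P_{\omega_1}$. For $\alpha<\omega_1$, put
\[
Z_\alpha=\prod_{\alpha\le\beta<\omega_1}Y_\beta,\qquad
E_\alpha=\{a\times Z_\alpha:a\in\Ev(X_\alpha)\}.
\]
Countably many countable ordinals have a countable upper bound, so the increasing
union of the $\sigma$-algebras $E_\alpha$ is a $\sigma$-algebra. It contains all
boxes and therefore equals $E$.

Thus each event belongs to a least $E_\alpha$, and Sections~\ref{sec:op}
and~\ref{sec:prob} apply with $\alpha$ in place of $n$. The map
$\mu(a)=a\times Z_0$ preserves countable unions. So do the three maps whose
composite is $y\mapsto[x]y$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The Bayesian extension theorem rests on the identity
$a\times a^{\N}\simeq a^{\N}$. Once every nonempty event has its own sequence, a
nontrivial event and its complement are isomorphic to the same space, by
isomorphisms which multiply probabilities by constants. The four axioms and the
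product rule follow directly. The argument is the same for finitely additive
probabilities over an ordered field and for countably additive real
probabilities. Only the length of the iteration changes.

\appendix
\section{Proof of Property~\ref{pr:prod}}\label{app}

\begin{proof}
A \emph{grid} is a choice, for each $i$, of a finite partition of $X_i$ into
nonempty events, this partition being $\{X_i\}$ for all but finitely many $i$. Its
\emph{cells} are the boxes whose sides are blocks of these partitions. Any two
grids have a common refinement, so the events of the product are exactly the sets
which are unions of cells of some grid.

Give the cell $\prod_iy_i$ the weight $\prod_iP_i(y_i)$, and give an event the sum
of the weights of its cells. Cutting one block in two leaves this sum unchanged,
by additivity of $P_i$. Every refinement is obtained by finitely many such cuts,
so the sum does not depend on the grid. It is nonnegative and has the required
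value on boxes, in particular the value $1$ on the whole product. It is additive,
since two events can be written on a common grid. Uniqueness holds because every
event is a finite disjoint union of boxes.

The events of a product are generated by the events which constrain a single
coordinate, and this remains true after reindexing or regrouping. A regrouped
product probability has the prescribed values on the original boxes, so it equals
$\bigotimes_iP_i$ by uniqueness. Finally, the events of $X\times Z$ contained in
$a\times Z$ are generated by the intersections of boxes with $a\times Z$. These
intersections are the boxes of the product of the spaces $a$ and $Z$.
\end{proof}

\end{document}
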